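# Markov Policies Can Lose a Factor Nearly Linear in the Horizon in Submodular Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2020) gave an $\Omega(1/H)$-approximation for planning over $H$ steps with a monotone submodular objective. Their algorithm returns a mixture of Markov policies. We show that, as a function of $H$, no algorithm with such an output can do much better, whatever its running time. We construct stochastic MDPs with $\exp(O(H\log^2 H))$ states in which every mixture of Markov policies earns an $O(\log^2H/H)$ fraction of the value of a policy that also sees the previous state. Conversely, some Markov policy always earns an $\Omega(\log H/H)$ fraction of the optimum. For coverage objectives, including normalized diagonal log-determinants, this guarantee rises to $\Omega(1/\sqrt H)$. The hard instances therefore need a different kind of submodular function, which we build from counting quasimorphisms on graphs of large girth.

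## 1 Introduction

In a standard Markov decision process (MDP), the current state tells the agent everything it needs in order to act optimally. This fails when the objective is a submodular function of the trajectory, since the worth of an action then depends on what has already been collected. In this paper, we ask how much an agent loses by ignoring the past anyway.

Consider a vehicle that must decide at each step which of its sensors to read. The simplest controller is a table with one action for each state and time. The continuous greedy algorithm of Wang et al. (2020) draws such a table at random from a short list, and both of their rounding procedures return a single table. Their general guarantee is a $(1-1/e-o(1))^2/H$ fraction of the optimum, where $H$ is the horizon.

One might blame the factor $H$ on the multilinear extension that guides their algorithm. Indeed, with deterministic transitions and a fixed start, a table can be optimal. For stochastic transitions, Rohwedder and Zenklusen (2026) reduced the loss to $O(H^\varepsilon)$ using a stronger relaxation. However, their policies also consult earlier points of the trajectory. This raises the question that we answer here: *could a better algorithm obtain a comparable guarantee and still output a table?*

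A natural way to defeat tables is to show the agent a password, erase it, and pay the agent for repeating it. But this payment makes two steps complementary, which submodularity appears to forbid. Our main construction shows that, on a transition graph without short cycles, a monotone submodular function can imitate any payment for consecutive pairs of transitions.

**Our Contributions.** All of our results are unconditional.

- We construct stochastic MDPs in which every mixture of Markov policies earns $O(\log^2H/H)$ of the optimum (Theorem 1). The same holds for policies with $M$ memory values, on instances with $MH$ actions and $\exp(O(H\log H\log(MH)))$ states. Thus the guarantee of Wang et al. cannot be improved by more than $O(\log^2H)$ without changing the policy class.
- We show that a gain of order $\log H$ is possible. The Markov policy with the same state-action marginals as a given policy keeps $\Omega(\log H/H)$ of its value. Up to a small additive error, this ratio can be achieved against the optimum in polynomial time (Theorem 2).
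- For coverage objectives, the same Markov policy keeps $\Omega(1/\sqrt H)$ of the value, and this is tight for that policy (Theorem 3). After normalization, this covers the objectives in the experiments of Wang et al.

### 1.1 Related Work

**Submodular MDPs.** Prajapat et al. (2024) proved almost logarithmic hardness of approximation under a complexity assumption. Their instances are deterministic, so they do not separate policy classes. The closest work to ours is Rohwedder and Zenklusen (2026). They give an $O(H^\varepsilon)$-approximation in polynomial time, with decisions depending on $O(1/\varepsilon)$ vertices of the trajectory, and an $O(\log H)$-approximation in quasi-polynomial time. They also observe that the multilinear relaxation has a polynomial gap, on an instance where a Markov policy is optimal. Theorem 1 shows that their guarantees are impossible without dependence on the past. For deterministic transitions, the problem is a case of submodular orienteering (Chekuri and Pál, 2005), which now has a polynomial-time logarithmic approximation (Belgi and Nutov, 2026).

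**History Dependence.** Markov policies can reproduce the marginals of any policy (Derman and Strauch, 1966), but they can be suboptimal for trajectory objectives (Mutti et al., 2022; Prajapat et al., 2024). We know of no earlier separation polynomial in $H$ for monotone submodular objectives. Theorems 2 and 3 are Markov-chain analogues of the correlation gap (Agrawal et al., 2012). The rate in Theorem 3 is reminiscent of the bound of Barnes and Feige (1996) on the number of edges visited by a random walk.

**Sources of the Techniques.** Signed counts of a pattern along a path are the quasimorphisms of Brooks (1981). The function $\psi$ in the proof of Lemma 1 is, up to a power, the diversity index of Leinster and Cobbold (2012). Using strict concavity to absorb a perturbation is familiar from oracle lower bounds (Mirrokni et al., 2008). Locally consistent random partitions of sparse graphs appear in Charikar et al. (2010). Lemma 3 uses the standard random construction of extractors (Radhakrishnan and Ta-Shma, 2000). Rohwedder and Zenklusen also derive linear upper bounds on the objective from sampled paths, as we do in Lemma 4.

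## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. For a set function $f$, let $f(A\mid B)=f(A\cup B)-f(B)$. Distances between distributions are in total variation.

**Definition 1 (Monotone Submodular Function).** A set function $f$ is monotone and submodular if $f(\{e\}\mid S)\ge f(\{e\}\mid T)\ge0$ whenever $S\subseteq T$ and $e\notin T$.

### 2.1 Submodular MDPs and Policy Classes

A *submodular MDP* has a finite state set $\mathcal S$ split into $H$ levels, a finite action set $\mathcal A$, and transition probabilities $\mathcal P$ from each level to the next. Its objective is a monotone submodular function $f$ on subsets of $\mathcal S\times\mathcal A$, with $f(\emptyset)=0$. We let the first state be random. One extra level converts this to a fixed initial state.

A policy $\pi$ draws a random seed $\xi$ before the episode and chooses $a_h$ as a function of $\xi,s_1,\dots,s_h$. Its value $f(\pi)$ is the expectation of $f(\{(s_1,a_1),\dots,(s_H,a_H)\})$. We write $\pi^*$ for an optimal policy, which can be taken deterministic.

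**Definition 2 (Memory and Window).** A policy has *memory $M$* if $a_h=\alpha(\xi,s_h,\mu_h)$ for some function $\alpha$, where $\mu_h\in[M]$ is an arbitrary function of $\xi,s_1,\dots,s_h$. It has *window $\ell$* if $a_h$ is a function of $\xi$ and the last $\ell$ states, including $s_h$.

Memory $1$ and window $1$ both describe mixtures of Markov policies, which may be randomized and time-dependent.

Let $x(\pi)_{s,a}$ be the probability that $\pi$ visits $(s,a)$, and let $\mathcal T^*$ be the polytope of all vectors $x(\pi)$. Following Wang et al., each $x\in\mathcal T^*$ defines a Markov policy
$$\pi_x(a\mid s)=\frac{x_{s,a}}{\sum_{a'}x_{s,a'}},$$
chosen arbitrarily where the denominator is zero. Induction on the level gives $x(\pi_x)=x$.

### 2.2 Special Cases

**Coverage.** A *coverage function* is a nonnegative combination of indicators $\mathbf 1[S\cap U\ne\emptyset]$, where $U\subseteq\mathcal S\times\mathcal A$.

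**Diagonal Log-determinants.** Suppose each pair $e$ carries a nonnegative diagonal matrix $r(e)$, and let $\lambda>0$. By Frullani's integral,
$$\ln\det\Big(\lambda I+\sum_{e\in S}r(e)\Big)-\ln\det(\lambda I)=\sum_i\int_0^\infty\Big(1-\prod_{e\in S}\exp(-t\,r(e)_{ii})\Big)\frac{\exp(-\lambda t)}{t}\,dt .$$
The term in large parentheses on the right is the probability that $S$ meets a random set. Hence this normalized objective is a coverage function.

## 3 A Lower Bound for Markov Policies

We begin with an idealized objective, then implement it on a graph, and finally build the MDP. Omitted proofs are in the appendix.

### 3.1 An Idealized Objective

Fix $0<\beta<1$ and let $\kappa(t)=e^{-|t|}$. Imagine that each state $v$ had a position $z_v\in\mathbb R$, and that the position advanced exactly when the agent repeated a password. We could then use the objective
$$\Psi_z(S)=\int_{\mathbb R}\Big(\sum_{v\in S}\kappa(t-z_v)\Big)^{\beta}dt .$$
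For $\beta=1/\ln H$, a set of $H$ states at one position is worth only $e$ times a single state. A trajectory that advances in small steps is worth at least a constant times the distance it travels.

Such positions do not exist, because whether a transition advances depends on the transition before it. We will only have *displacements* $q(u,v)$ that add up approximately. We therefore rewrite $\Psi_z$ so that each state measures the others from its own location:
$$\Phi_q(S)=\sum_{u\in S}\int_{\mathbb R}\kappa(t)\Big(\sum_{v\in S}\kappa\big(t-q(u,v)\big)\Big)^{\beta-1}dt .$$
If $q(u,v)=z_v-z_u$, then $\Phi_q=\Psi_z$. The key fact is that small inconsistencies leave $\Phi_q$ exactly submodular.

**Lemma 1.** *Let $T$ be finite and $q:T\times T\to\mathbb R$. Suppose some $z\in\mathbb R^T$ satisfies $|q(u,v)-(z_v-z_u)|\le\beta/16$ for all $u,v\in T$. Then $\Phi_q$ is monotone and submodular on $T$, and*
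$$e^{-1/16}\,\Psi_z\le\Phi_q\le e^{1/16}\,\Psi_z .$$

The function $\Phi_q$ does not depend on $z$. We may therefore use different positions to verify different submodular inequalities.

### 3.2 Implementation on a Graph

Let $G$ be a directed graph in which some pairs of consecutive arcs are *marked*. For a directed path $P$, let $b(P)$ be the number of marked pairs on it. To imitate $b(P)$, we must deal with three issues.

- **Defining displacements.** Between nearby vertices, we count marked pairs along the shortest path, with a sign for the direction of travel. In a tree, these counts are additive up to an error of $3$.
- **Separating distant vertices.** We cut arcs at random and let two vertices interact only through a short uncut path. On any small set, this gives a partition with high probability.
- **Handling large sets.** We let the function reach its maximum on all sets of size $H^2$, so larger sets need no analysis.

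**Lemma 2.** *Let $H\ge3$ and $R=\lceil10H\ln H\rceil$. Let $G$ be a finite directed graph whose underlying undirected multigraph has no cycle of length at most $4R$. For any choice of marked pairs, there is a monotone submodular $f:2^{V(G)}\to[0,H]$ with $f(\emptyset)=0$ such that every directed path $P$ with $H$ vertices satisfies*
$$\frac{b(P)}{160\ln^2H}\le f(P)\le 8+\frac{b(P)}{16\ln^2H}.$$

### 3.3 The Hard MDP

We need a transition graph with few short cycles. In addition, the agent must be unable to steer so that its state reveals the password. A sparse random graph has both properties.

Fix $H\ge3$ and $M\ge1$, take $R$ from Lemma 2, and set
$$m=MH,\qquad \varepsilon=H^{-3},\qquad D=2mH^6,\qquad \Lambda=(4R)^2(HmD)^{4R},\qquad N=4H\Lambda .$$
Each level has $N$ states, the first state is uniform, and $\mathcal A=[m]$. A state $s$ below level $H$ has an outgoing arc $(s,a,j)$ for every $a\in[m]$ and $j\in[D]$. Each arc has a head in the next level and a *password* in $[m]$.

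When the agent plays $a$ at $s$, it follows the arc $(s,a,j)$ for a uniformly random $j$. Let $c_h$ be the password of the arc by which it enters $s_h$. Call an arc *bad* if it lies on an undirected cycle of length at most $4R$. Two parallel arcs count as a cycle.

**Lemma 3.** *The heads and passwords can be chosen so that, under every policy:*

1. *for $2\le h\le H$, the law of $(s_h,c_h)$ is within $(h-1)\varepsilon$ of uniform;*
2. *the trajectory uses a bad arc with probability at most $1/H$.*

**Theorem 1.** *For all $H\ge3$ and $M\ge1$, there is a submodular MDP with horizon $H$, with $MH$ actions and with $\exp(O(H\log H\log(MH)))$ states, such that:*

1. *every policy with memory $M$ has value at most $10$;*
2. *some policy with window $2$ has value at least $H/(720\ln^2H)$.*

*Proof.* Take the MDP of Lemma 3, and let $G$ be its graph with the bad arcs removed. Mark two consecutive arcs when the action of the second equals the password of the first. Take $f$ from Lemma 2, and value a set of state-action pairs by applying $f$ to its set of states. This preserves monotonicity and submodularity. The number of states is $HN$, which satisfies the stated bound.

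A trajectory with no bad arc is a directed path in $G$. Its number of marked pairs is
$$b=|\{h:\ 2\le h\le H-1,\ a_h=c_h\}| .$$

Consider a policy with memory $M$ and fix its seed. At each state it can play at most $M$ different actions. By Lemma 3,
$$\Pr[a_h=c_h]\le M/m+H\varepsilon\le2/H ,$$
so $\mathbb E[b]\le2$. Trajectories with a bad arc contribute at most $H\cdot(1/H)$ to the value. By Lemma 2, the value is at most $8+2/16+1\le10$. Averaging over the seed gives the first claim.

An arc that is not bad is determined by its endpoints. Consider the policy that plays the password of an arc from $s_{h-1}$ to $s_h$. With probability at least $2/3$ it uses no bad arc, and then $b=H-2\ge H/3$. Lemma 2 gives the second claim. ∎

Longer windows face the same obstacle after time is rescaled.

**Corollary 1.** *Let $H=\ell H'$ for integers $\ell\ge1$ and $H'\ge3$. In some submodular MDP with horizon $H$, every policy with window $\ell$ has value $O(\log^2H'/H')\,f(\pi^*)$, where $f(\pi^*)>0$. In every submodular MDP with horizon $H$, some policy with window $\ell$ has value at least $f(\pi^*)/H'$.*

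## 4 Guarantees for Markov Policies

### 4.1 General Objectives

Summing the values of single pairs gives an additive upper bound on $f$, at the cost of a factor $H$. We save a logarithm by attaching a sampled past and future to every state and averaging over their lengths. Let $J=\lfloor\log_2(H+1)\rfloor$ and $f_{\max}=\max_ef(\{e\})$.

**Lemma 4.** *Given $x\in\mathcal T^*$ and a value oracle for $f$, one can sample in polynomial time a reward vector $r\in[0,Hf_{\max}]^{\mathcal S\times\mathcal A}$ such that:*

1. *for every outcome of $r$ and every policy $\pi$, we have $f(\pi)\le r\cdot x(\pi)$;*
2. *$\mathbb E[r\cdot x]\le(4H/J)\,f(\pi_x)$.*

**Theorem 2.** *In every submodular MDP, every policy $\pi$ satisfies*
$$f(\pi_{x(\pi)})\ge\frac{J}{4H}\,f(\pi).$$
*Moreover, given $\delta>0$ and a value oracle, a randomized algorithm running in time polynomial in the input size and $1/\delta$ finds a mixture of Markov policies with expected value at least $\frac J{4H}f(\pi^*)-\delta f_{\max}$.*

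### 4.2 Coverage Objectives

No coverage function can give the separation in Theorem 1.

**Theorem 3.** *If $f$ is a coverage function, then every policy $\pi$ satisfies*
$$f(\pi_{x(\pi)})\ge\frac{f(\pi)}{4\sqrt H}.$$
*For every $H\ge3$, there is a coverage instance with an optimal policy $\pi$ such that $f(\pi)=H$ and $f(\pi_{x(\pi)})\le5\sqrt H$.*

The second statement concerns the particular policy $\pi_{x(\pi)}$. It is not a bound on the best Markov policy.

## 5 Conclusion

Over all submodular MDPs with horizon $H$, the fraction of the optimum that Markov policies can guarantee lies between $\Omega(\log H/H)$ and $O(\log^2H/H)$. The ratio of Wang et al. is therefore optimal up to logarithmic factors for the policies that their framework produces. We have not closed the remaining factor of $\log H$. Our instances have exponentially many states, and we make no corresponding claim when the number of states is polynomial in $H$. It would also be interesting to know whether Theorem 3 extends to log-determinants of non-diagonal matrices.

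## A Missing Proofs

### A.1 Proof of Lemma 1

Let $c=\beta/16$. In the term of $\Phi_q$ indexed by $u$, replace $t$ by $t-z_u$. Since $\ln\kappa$ is $1$-Lipschitz,
$$\kappa\big(t-z_u-q(u,v)\big)=K_{uv}(t)\,\kappa(t-z_v),\qquad K_{uv}(t)\in[e^{-c},e^c].$$
Fix $t$ and put $w_v=\kappa(t-z_v)\mathbf 1[v\in S]$. The integrand of $\Phi_q(S)$ becomes
$$\psi(w)=\sum_{u\in T}w_u\,\rho_u^{\beta-1},\qquad\text{where }\rho_u=\sum_{v\in T}K_{uv}w_v\text{ and }\psi(0)=0 .$$

Now let $w$ be any nonzero nonnegative vector, and let $\sigma=\sum_vw_v$. Each $\rho_u$ lies in $[e^{-c}\sigma,e^c\sigma]$, so $e^{-c}\sigma^\beta\le\psi(w)\le e^c\sigma^\beta$. This gives the comparison with $\Psi_z$ and shows that $\psi$ is continuous at $0$.

The first derivatives satisfy
$$\partial_v\psi=\rho_v^{\beta-1}-(1-\beta)\sum_uw_uK_{uv}\rho_u^{\beta-2}\ \ge\ \sigma^{\beta-1}\big(e^{-c}-(1-\beta)e^{3c}\big)\ \ge\ 0,$$
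because $(1-\beta)e^{4c}\le1$. The second derivatives satisfy
$$\begin{aligned}\frac{\partial_v\partial_{v'}\psi}{1-\beta}&=-K_{vv'}\rho_v^{\beta-2}-K_{v'v}\rho_{v'}^{\beta-2}+(2-\beta)\sum_uw_uK_{uv}K_{uv'}\rho_u^{\beta-3}\\&\le\sigma^{\beta-2}\big(-2e^{-3c}+(2-\beta)e^{5c}\big)\ \le\ 0,\end{aligned}$$
because $(1-\beta/2)e^{8c}\le1$. Hence, for each $t$, the integrand is a monotone submodular function of $S$. Integration over $t$ preserves both properties. ∎

### A.2 Proof of Lemma 2

Set $\beta=1/\ln H$ and $k=H^2$. Paths may use arcs in either direction unless we call them directed. By the girth assumption, two vertices are joined by at most one path of length at most $2R$.

**Displacements.** Let $u,v$ be at distance at most $R$, and walk along the shortest path from $u$ to $v$. At each interior vertex, look at the two incident arcs of the path. Score $+1$ if they form a marked pair traversed forward, $-1$ if they form a marked pair traversed backward, and $0$ otherwise. Let $q(u,v)$ be $\beta/48$ times the total score. Then $q(u,u)=0$ and $q(v,u)=-q(u,v)$.

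Suppose $o,u,v$ are pairwise within distance $R$. Their three shortest paths have at most $3R$ arcs in total, so their union is a tree and they share a vertex $y$. Splitting any of these paths at $y$ changes its score by at most $1$. In $q(o,u)+q(u,v)-q(o,v)$, the scores of the six pieces cancel. Therefore
$$|q(o,u)+q(u,v)-q(o,v)|\le\beta/16. \tag{1}$$

**Random cuts.** Cut each arc independently with probability $1/H$, and call the outcome $\omega$. Write $u\sim v$ if an uncut path of length at most $R$ joins $u$ and $v$. Define
$$g_\omega(S)=\frac\beta2\sum_{u\in S}\int_{\mathbb R}\kappa(t)\Big(\sum_{v\in S:\,v\sim u}\kappa\big(t-q(u,v)\big)\Big)^{\beta-1}dt,\qquad g=\mathbb E_\omega[g_\omega].$$
The inner sum includes $v=u$, and $\int\kappa^\beta=2/\beta$. Hence $0\le g_\omega(S)\le|S|$.

Fix a set $T$ with $|T|\le k$. If $\sim$ is not transitive on $T$, then two vertices of $T$ are joined by an uncut path whose length lies in $(R,2R]$. Each pair has at most one candidate path. So this event has probability at most $k^2e^{-R/H}\le H^{-6}$.

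Otherwise $\sim$ partitions $T$ into classes $C$, and for every $S\subseteq T$,
$$g_\omega(S)=\frac\beta2\sum_C\Phi_q(S\cap C). \tag{2}$$
In each class, choose a vertex $o$ and set $z_v=q(o,v)$. By (1), Lemma 1 applies. Thus $g_\omega$ is monotone and submodular on $T$.

Let $\eta=2kH^{-6}=2H^{-4}$. Taking expectations, for distinct $u,v\notin S$ we obtain
$$g(S+u)-g(S)\ge-\eta,\qquad g(S+u+v)-g(S+u)-g(S+v)+g(S)\le\eta,$$
whenever the sets in the inequality have size at most $k$. Define
$$\hat g(S)=g(S)+\eta\sum_{i=0}^{|S|-1}(k-i)\qquad\text{for }|S|\le k .$$
The added term has first differences at least $\eta$ and second differences equal to $-\eta$. So $\hat g$ is monotone and submodular on sets of size at most $k$.

**Large sets.** Let $f(S)=H$ for $|S|\ge k$. For $|S|\le k$, let
$$f(S)=H-A(S)B(S),\qquad A(S)=1-|S|/k,\qquad B(S)=(H-\hat g(S))_+ .$$
The two definitions agree at size $k$. Also $f(\emptyset)=0$ and $0\le f\le H$.

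The functions $A$ and $B$ are nonnegative, nonincreasing and supermodular. For $|S|<k$ and $u\notin S$,
$$f(\{u\}\mid S)=A(S)\big[B(S)-B(S+u)\big]+B(S+u)/k .$$
Every factor on the right is nonnegative and nonincreasing in $S$. For $|S|\ge k$, the marginal value is zero. Thus $f$ is monotone and submodular on all of $V(G)$.

If $|S|=H$, then $f(S)=1+(1-1/H)\min(\hat g(S),H)$. In this case $g(S)\le H$ and $0\le\hat g(S)-g(S)\le\eta Hk\le1$. Consequently
$$\tfrac23\,g(S)\le f(S)\le g(S)+2. \tag{3}$$

**Values of paths.** Let $P$ be a directed path with $H$ vertices, and let $b=b(P)$. Since $H\le R$, the relation $\sim$ always partitions $P$ into its uncut segments, so (2) holds for $S=P$. The expected number of segments is at most $2$.

For $v\in P$, let $z_v$ be $\beta/48$ times the number of marked pairs of $P$ centered at or before $v$. Then $|q(u,v)-(z_v-z_u)|\le\beta/48$, so Lemma 1 applies with these positions. They run from $0$ to $d=\beta b/48$ in steps of at most $\beta/48$.

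For each segment $C$, the integrand of $\Psi_z(C)$ is at most $H^\beta\exp(-\beta\operatorname{dist}(t,[0,d]))$. Hence $\Psi_z(C)\le e\,(d+2/\beta)$, and
$$g(P)\le2e^{17/16}\Big(1+\frac{\beta^2b}{96}\Big)\le6+\frac{\beta^2b}{16}.$$
Conversely, every $t\in[0,d]$ is within $1/48$ of some $z_v$. Hence $\sum_C\Psi_z(C)\ge e^{-1/48}d$, and
$$g(P)\ge e^{-1/12}\,\frac{\beta^2b}{96}.$$
Combining these bounds with (3) proves the lemma. ∎

### A.3 Proof of Lemma 3

Choose all heads and passwords independently and uniformly.

Fix a level $h<H$, a map $\alpha$ from its states to $[m]$, and a set $Y$ of (head, password) pairs. Consider the fraction of the $ND$ arcs $(s,\alpha(s),j)$ whose pair lies in $Y$. By Hoeffding's inequality, it exceeds $|Y|/(Nm)+\varepsilon$ with probability at most $\exp(-2\varepsilon^2ND)=e^{-4Nm}$. There are at most $Hm^N2^{Nm}$ choices of $(h,\alpha,Y)$. So the following property fails with probability at most $He^{-2Nm}<1/2$:

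> $(*)$ For all $h$ and $\alpha$, the head and password of $(s,\alpha(s),j)$, with $s$ and $j$ uniform, are jointly within $\varepsilon$ of uniform.

Next we count cycles of length $l$. There are at most $(NH)^l$ vertex sequences. Each step of a sequence has at most $mD$ candidate arcs, namely those leaving its lower endpoint. Distinct arcs have the required heads independently, each with probability at most $1/N$. So the expected number of cycles of length $l$ is at most $(HmD)^l$, and the expected number of bad arcs is at most $\Lambda$. By Markov's inequality, some outcome satisfies $(*)$ and has at most $2\Lambda$ bad arcs. Fix such an outcome.

Take any policy. The conditional law of $a_h$ given $s_h$ is a mixture of maps $\alpha$, and $j$ is independent of $(s_h,a_h)$. Suppose $s_h$ is within $(h-1)\varepsilon$ of uniform. Replacing its law by the uniform law, while keeping the conditional law of $a_h$, changes the law of $(s_{h+1},c_{h+1})$ by at most $(h-1)\varepsilon$. By $(*)$, the resulting law is within $\varepsilon$ of uniform. The first claim follows by induction.

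At most $2\Lambda$ states are tails of bad arcs. The probability of visiting one is at most
$$\frac{2\Lambda}N+\sum_{h=1}^H(h-1)\varepsilon\le\frac1{2H}+\frac1{2H}.$$
This proves the second claim. ∎

### A.4 Proof of Corollary 1

Take the instance of Theorem 1 with horizon $H'$ and $M=1$. Replace each state $s$ by a deterministic chain of $\ell$ copies, in which only the action at the last copy has any effect. Value a set by the original states whose copies appear in it. At the last copy of $s$, a window of length $\ell$ contains only copies of $s$. A policy with window $\ell$ therefore induces a policy with memory $1$ in the original instance. The optimum is unchanged, so the first claim follows.

For the second claim, divide the levels into $H'$ blocks of length $\ell$. For each state $s$ at which $\pi^*$ can begin a block, let the seed contain an independent sample of the history of $\pi^*$ conditioned on reaching $s$. On beginning a block at $s$, follow $\pi^*$ through the block as though this sample were the true history. This policy has window $\ell$.

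By induction, each block has the same law under this policy as under $\pi^*$. By subadditivity, some block has expected value at least $f(\pi^*)/H'$. Monotonicity finishes the proof. ∎

### A.5 Proof of Lemma 4

Add a terminal state at level $H+1$. Let $Z$ be a trajectory of $\pi_x$. For integers $i,j$, let $Z[i,j]$ be its set of pairs at levels in $[i,j]\cap[1,H]$.

Fix $L\ge0$. Independently for each state $s$, at level $h$ say, sample $Z$ conditioned on visiting $s$, and set
$$A(s)=Z[h-L,h-1],\qquad B(s)=Z[h,h+L-1].$$
This can be done by running the chain forward and its time reversal backward from $s$. If $\pi_x$ never visits $s$, let both sets be empty. Define
$$r_L(s,a)=\mathbb E_{s'\sim\mathcal P(s,a)}\Big[f\big(\{(s,a)\}\cup B(s')\mid A(s)\big)+f\big(A(s')\mid B(s')\big)\Big].$$
Let $r$ be the average of $r_L$ over $L=2^j-1$ for $0\le j<J$. For these values, $2L+1\le H$, so $0\le r(s,a)\le Hf_{\max}$.

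For any trajectory, consider the list of sets
$$A(s_1)=\emptyset,\quad\{(s_1,a_1)\}\cup B(s_2),\quad A(s_2),\quad\{(s_2,a_2)\}\cup B(s_3),\quad\dots,\quad A(s_{H+1}).$$
Their union contains the trajectory. By submodularity and monotonicity, the value of the union is at most the sum of the marginal values of each set given its predecessor in the list. Taking expectations under $\pi$ gives $f(\pi)\le r_L\cdot x(\pi)$. This proves the first claim.

For the second claim, the Markov property of $\pi_x$ and the independence of the samples give
$$\mathbb E[r_L\cdot x]=\sum_{h=1}^H\mathbb E\Big[f\big(Z[h,h+L]\mid Z[h-L,h-1]\big)+f\big(Z[h+1-L,h]\mid Z[h+1,h+L]\big)\Big].$$
The terms are nonnegative, so extending the sum to all integers $h$ can only increase it. Let
$$W(L)=\sum_{i\in\mathbb Z}\mathbb E\,f(Z[i,i+L-1]),$$
which is nondecreasing in $L$ and has $W(0)=0$. Then
$$\mathbb E[r_L\cdot x]\le W(2L+1)+W(2L)-2W(L)\le2\big(W(2L+1)-W(L)\big).$$
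Summing over $L=2^j-1$ telescopes to $J\,\mathbb E[r\cdot x]\le2W(2^J-1)$. At most $2H$ intervals of length $2^J-1$ meet $[1,H]$, so $W(2^J-1)\le2Hf(\pi_x)$. ∎

### A.6 Proof of Theorem 2

The first claim is Lemma 4 with $x=x(\pi)$.

For the algorithm, we use online gradient ascent (Zinkevich, 2003). On a compact convex set of diameter $\Delta$, against any reward vectors $r_t$ of norm at most $\Gamma$, it chooses $x_t$ from $r_1,\dots,r_{t-1}$ so that every feasible $x^*$ satisfies
$$\frac1T\sum_{t=1}^Tr_t\cdot(x^*-x_t)\le O\big(\Delta\Gamma/\sqrt T\big).$$

Run it on $\mathcal T^*$, which is described by the usual flow constraints, and sample $r_t$ from Lemma 4 at $x_t$. Here $\Delta\le\sqrt{2H}$ and $\Gamma\le Hf_{\max}\sqrt{|\mathcal S||\mathcal A|}$. A polynomial number of rounds makes the right side at most $\delta f_{\max}$. With $x^*=x(\pi^*)$, Lemma 4 gives
$$f(\pi^*)-\delta f_{\max}\le\frac1T\sum_t\mathbb E[r_t\cdot x_t]\le\frac{4H}J\cdot\frac1T\sum_t\mathbb E\,f(\pi_{x_t}).$$
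Return the uniform mixture of the policies $\pi_{x_t}$. ∎

### A.7 Proof of Theorem 3

By linearity, we may take $f(S)=\mathbf 1[S\cap U\neq\emptyset]$. Let $x=x(\pi)$ and $p=f(\pi_x)$. For a state or state-action pair $y$, let $\phi(y)$ be the probability that $\pi_x$, started from $y$, visits $U$. In particular, $\phi=1$ on $U$. Along a trajectory, put
$$(V_0,\dots,V_{2H})=\big(\phi(s_1),\phi(s_1,a_1),\dots,\phi(s_H),\phi(s_H,a_H),0\big).$$

If the trajectory meets $U$, this sequence passes from $1$ to $0$, and so
$$1\le\sum_{i<2H}(V_i^2-V_{i+1}^2)_+\le2\sum_{i<2H}V_i\,|V_i-V_{i+1}| .$$
Each pair $(V_i,V_{i+1})$ has the same law under $\pi$ and $\pi_x$. By Cauchy–Schwarz, with expectations under $\pi_x$,
$$f(\pi)\le2\Big(\sum_{i<2H}\mathbb EV_i^2\Big)^{1/2}\Big(\sum_{i<2H}\mathbb E(V_i-V_{i+1})^2\Big)^{1/2}.$$

Under $\pi_x$, the sequence is a supermartingale in $[0,1]$ with $\mathbb EV_0=p$. So the first sum is at most $2Hp$. For the second sum, the supermartingale property and $V_i\le1$ give
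$$\begin{aligned}\mathbb E(V_i-V_{i+1})^2&=\mathbb EV_{i+1}^2-\mathbb EV_i^2+2\,\mathbb E[V_i(V_i-V_{i+1})]\\&\le\mathbb EV_{i+1}^2-\mathbb EV_i^2+2(\mathbb EV_i-\mathbb EV_{i+1}).\end{aligned}$$
These bounds telescope to at most $2p$. Hence $f(\pi)\le4\sqrt H\,p$.

For tightness, let each level be a copy of $\mathbb Z_H$, with a uniform start and actions that add $+1$ or $-1$. Let $f$ count the distinct residues visited. The policy $\pi$ that chooses a uniform sign and keeps it has the optimal value $H$. The policy $\pi_{x(\pi)}$ is a simple random walk. By Doob's $L^2$ inequality, its expected maximum displacement is at most $2\sqrt H$. Its value is therefore at most $1+4\sqrt H\le5\sqrt H$. ∎
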